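\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\allowdisplaybreaks[4]

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.}}{\hfill$\diamond$\par\medskip}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\Jac}{\mathcal J}
\newcommand{\calO}{\mathcal O}
\newcommand{\calE}{\mathcal E}
\newcommand{\calU}{\mathcal U}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title[The sharp overlap condition for stable particle approximations]{The Sharp Overlap Condition for Stable Particle Approximations of the Controlled Burgers Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

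\begin{document}

\begin{abstract}
Error estimates for smoothed particle methods usually require the ratio of the kernel radius $\eps$ to the particle distance $h$ to grow like a power of $1/h$. We determine the ratio that is really needed for the viscous Burgers equation on $\R$ with smooth, rapidly decaying data. The particles start on a uniform grid, follow the flow, and share one compactly supported kernel, which is constant in time but may depend on $h$. For $\eps=Kh\log(1/h)$, no such method approximates a nonzero state in $L^2(0,T;H^1)$ with a positive order above $\gamma K-1$, provided that the $L^1$ norm of the kernel and the $\ell^1$ norm of the amplitudes grow more slowly than every power of $1/h$. The constant $\gamma$ is a value of a Martin function and depends only on the extreme values of the Jacobian of the flow. Every smaller order is attained by the Galerkin particle scheme of Marburger and Pinnau, with a suitable kernel and with particles placed on an interval of length $2\log(1/h)$. This holds for large $K$ with the original particle velocity, and for all $K>1/\gamma$ if that velocity is filtered. Under a quadratic growth condition the same orders are attained by locally optimal controls and their states.
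\end{abstract}

\maketitle

\noindent{\bf Subject (MSC).} 65M75, 49M25, 76M28, 30D15

\section{Introduction}

A smoothed particle method is cheap if each particle interacts with few others. Its convergence theory asks for many interactions, because the flow deforms the initial grid and the kernel has to average over the deformed points. The parameter behind this conflict is recalled in the following definition.

\begin{Definition}\label{def:particle}
Let $\zeta\in H^1(\R)$ have integral one and support in $[-1,1]$, and let $\delta_\eps=\eps^{-1}\zeta(\cdot/\eps)$. A smoothed particle function is a finite sum
\[
 y_h(x,t)=\sum_j\alpha_j(t)\,\delta_\eps(x-\Phi_j(t)),\qquad \Phi_j(0)=jh,\quad j\in\mathbb Z .
\]
The $\alpha_j$ are its amplitudes and $n=\eps/h$ is its overlap.
\end{Definition}

The classical analysis, see Raviart \cite{Ra}, bounds the error by a power of $\eps$ plus a power of $h/\eps$. To obtain an algebraic order from such a bound, the overlap has to be a power of $1/h$. A power law for the number of neighbours is also proposed in the literature on smoothed particle hydrodynamics \cite{ZHL}.

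On a fixed uniform grid the situation is different. There, a bounded overlap is enough for kernels satisfying the conditions of Strang and Fix \cite{SF}. For Gaussian kernels the saturation error is exponentially small, see Maz'ya and Schmidt \cite{MS}. After truncation of the Gaussian, this suggests that a logarithmic overlap should be sufficient on smoothly deformed grids.

Another line of work removes the overlap condition by leaving the framework of definition~\ref{def:particle}. Cohen and Perthame \cite{CoP} use a local reconstruction, Campos Pinto \cite{CP} deforms each kernel with the flow, and Kirchhart and Rieger \cite{KR} project onto a spline space.

The best kernel of a given support has mainly been studied in signal processing. For the nonuniform fast Fourier transform, exponential aliasing bounds are known for the Kaiser--Bessel kernel and its relatives, see Barnett \cite{Ba}. For sampling windows, a sharp exponent given by a Martin function is found in \cite{OSW}. In both problems the grid is fixed. We do not know of an earlier sharp lower bound for moving particles which covers all kernels and free amplitudes.

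Our starting point is the work of Marburger and Pinnau \cite{MP} on the optimal control of
\begin{equation}\label{eq:state}
 \partial_ty+y\partial_xy-\nu\partial_{xx}y=\chi_c(x)u(t)\quad\text{in }\R\times(0,T),\qquad y(0)=y_0 .
\end{equation}
They move the particles with $y_h$ and compute the amplitudes by a Galerkin condition. For the state, and under a second order condition for the control, they state the error bound
\begin{equation}\label{eq:MP}
 C\big(\eps^r+h^m\eps^{-m-1}\big),
\end{equation}
where $r$ is the order of the kernel and $m$ the smoothness of the state. This bound tends to zero only if $n\gg h^{-1/(m+1)}$. Since the amplitudes are free and the kernel is at our disposal, one may ask how small the overlap can be made.

We answer this question for smooth, rapidly decaying data and a nonzero state. Let $\Jac_-<\Jac_+$ be the infimum and supremum of the Jacobian of its flow. Let $\gamma$ be the value at the origin of the Martin function of $\mathbb C\setminus E$, where
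\begin{equation}\label{eq:E}
 E=\bigcup_{k\in\mathbb Z\setminus\{0\}}k\,[a,b],\qquad a=\frac{2\pi}{\Jac_+},\quad b=\frac{2\pi}{\Jac_-}.
\end{equation}
For example, $\gamma=2\pi/\Jac_+$ if $\Jac_+\ge2\Jac_-$. With overlap $n=K\log(1/h)$ we prove the following.
\begin{itemize}
\item If the particles follow the flow and the method is stable, both in the sense of definition~\ref{def:stable}, then any positive order $q$ in $L^2(0,T;H^1(\R))$ satisfies $q\le\gamma K-1$. This holds for every kernel and every rule for the amplitudes (theorem~\ref{thm:lower}).
\item Every order $0<q<\gamma K-1$ is attained stably by the Galerkin scheme with a suitable kernel and initial positions $|jh|\le\log(1/h)$. If $K$ is at least a constant $K_0(\Jac_-,\Jac_+)$, the particles can be moved with $y_h$. For smaller $K$ we move them with a low-pass filtered version of $y_h$ (theorem~\ref{thm:upper}).
\item Near a control satisfying a quadratic growth condition, the same schemes have locally optimal controls and states which converge with these orders (theorem~\ref{thm:control}).
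\end{itemize}
Thus, for logarithmic overlap and up to factors $h^{o(1)}$, the best replacement for \eqref{eq:MP} in this norm and class of methods is $h^{-1}e^{-\gamma\eps/h}$. The mechanism is aliasing. Where the grid is stretched by the factor $\Jac$, a particle measure which carries the solution also carries copies of it at the frequencies $2\pi k/(\Jac h)$, and the kernel has to suppress all of them.

We first collect the properties of the control problem and its flow. Next we prove the lower bound. Then we construct the kernels, derive their interpolation error, and apply it to the discrete control problem. At the end we evaluate $\gamma$.

The notation follows \cite{MP}: $H=L^2(\R)$ with inner product $\<\cdot,\cdot\>$, $V=H^1(\R)$ and $L^2(V)=L^2(0,T;V)$. We write $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$ and $\lambda=\log(1/h)$. The number $h$ is always small, and constants $c,C>0$ do not depend on it. A quantity is at most $h^{-o(1)}$ if, for each $\kappa>0$, it is at most $h^{-\kappa}$ for small $h$. The \emph{symbol} of a kernel is the entire function $F(s)=\hat\delta_\eps(s/h)=\hat\zeta(ns)$. It satisfies
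\begin{equation}\label{eq:symbol}
 F(0)=1,\qquad |F^{(l)}(z)|\le n^l\|\zeta\|_{L^1}e^{n|\Im z|}\quad(l\ge0).
\end{equation}

Two classical inequalities will be used. \emph{Ingham's inequality} \cite{In} states that for real points with $x_{j+1}-x_j\ge d>0$,
\begin{equation}\label{eq:ingham}
 \sum_j|\alpha_j|^2\le Cd\int_{|\xi|\le2\pi/d}\Big|\sum_j\alpha_je^{-i\xi x_j}\Big|^2d\xi
\end{equation}
with an absolute constant $C$. The \emph{Hermite--Genocchi formula} bounds the divided difference $[z_0,\dots,z_k]g$ at real, possibly repeated, nodes by $\|g^{(k)}\|_{L^\infty}/k!$.

\section{Optimal Control Problem}

Let $\nu,\sigma,T>0$ and $U_{ad}=\{u\in H^1(0,T)\,|\,u_l\le u\le u_u\}$ with finite bounds $u_l\le u_u$. The problem studied in \cite{MP} is
\[
 (\mathcal P)\qquad\text{minimise}\quad J(y,u)=\frac12\|y(T)-y_d\|_H^2+\frac\sigma2\|u\|_{H^1(0,T)}^2\quad\text{subject to \eqref{eq:state} and }u\in U_{ad}.
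\]
We denote the state by $y(u)$ and put $\hat J(u)=J(y(u),u)$. The adjoint state solves
\begin{equation}\label{eq:adjoint}
 \partial_tp+y\partial_xp+\nu\partial_{xx}p=0,\qquad p(T)=y_d-y(T).
\end{equation}

A function $g(x,t)$ is called \emph{regular} if, for all $k\ge0$ and $A>0$, the functions $e^{A|x|}\partial_x^kg$ and $e^{A|x|}\partial_x^k\partial_tg$ are continuous and bounded on $\R\times[0,T]$. In the whole paper we assume that the time independent data $y_0,\chi_c,y_d$ are regular. This covers $C_0^\infty(\R)$ as well as the Gaussian data in the experiments of \cite{MP}. The next lemma is standard.

\begin{Lemma}\label{lem:regular}
The state and the adjoint state are regular, with bounds which are uniform in $u\in U_{ad}$. Moreover, $\|y(u)-y(\tilde u)\|_{L^\infty(0,T;H^k)}\le C_k\|u-\tilde u\|_{L^2(0,T)}$ for all $k$ and $u,\tilde u\in U_{ad}$.
\end{Lemma}
\begin{proof}
In the norm $\sup e^{A|x|}|g|$, the heat semigroup is bounded for $t\le T$ and its $x$-derivative has norm at most $Ct^{-1/2}$. Hence Duhamel's formula can be solved locally by contraction, with any number of derivatives. The maximum principle bounds $y$ uniformly. The expression $\partial_x^k(y^2)$ is a bounded multiple of $\partial_x^ky$ plus products of lower derivatives. The singular Gronwall lemma and induction on $k$ therefore bound all weighted norms up to time $T$. The same argument applies to \eqref{eq:adjoint}, with $y\partial_xp=\partial_x(yp)-p\partial_xy$. Time derivatives are read off from the equations, since $u$ is continuous. Finally, $y(u)-y(\tilde u)$ solves a linear parabolic equation whose coefficients have bounded $x$-derivatives of all orders, and the last claim is its $H^k$ energy estimate.
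\end{proof}

From now on we fix $\bar u\in U_{ad}$ with $\bar y=y(\bar u)\not\equiv0$. Optimality of $\bar u$ is not needed before theorem~\ref{thm:control}. Define
\[
 \partial_t\Phi(X,t)=\bar y(\Phi(X,t),t),\quad\Phi(X,0)=X,\qquad\Jac=\partial_X\Phi,\qquad\Psi(\cdot,t)=\Phi(\cdot,t)^{-1},
\]
and let $\Jac_-,\Jac_+$ be the infimum and supremum of $\Jac$ over $\R\times[0,T]$. Since $\partial_t\Jac=\partial_x\bar y(\Phi,t)\Jac$ and $\partial_x\bar y\not\equiv0$, we have $0<\Jac_-\le1\le\Jac_+<\infty$ and $\Jac_-<\Jac_+$.

Stretching causes no error at places where the state vanishes. The following lemma shows that almost every value of $\Jac$ is also taken elsewhere.

\begin{Lemma}\label{lem:values}
There is an open set $\calO$ of full measure in $[\Jac_-,\Jac_+]$ with the following property. For each compact $\calO_0\subset\calO$ there is $c>0$ such that every number in $\calO_0$ equals $\Jac(\Psi(x_0,t_0),t_0)$ at a point with
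\begin{equation}\label{eq:point}
 |x_0|<1/c,\qquad c<t_0<T-c,\qquad|\bar y(x_0,t_0)|>c .
\end{equation}
\end{Lemma}
\begin{proof}
Let $\calO^c$ be the set of values of $\Jac$ at points $(X,t)$ where $\partial_t\Jac\ne0$ and $(\Phi(X,t),t)$ satisfies \eqref{eq:point}. These sets are open and increase as $c\to0$. Let $\calO$ be their union. It remains to show that $\calO$ has full measure.

Since $\partial_t\Jac=\partial_X\partial_t\Phi$, the set $Z=\{\partial_t\Phi=0,\ \partial_t\Jac\ne0\}$ has a countable section for each fixed $t$. By Fubini's theorem, $\{t\,|\,(X,t)\in Z\}$ is a null set for almost every $X$. For such $X$, the $C^1$ function $\Jac(X,\cdot)$ maps this set to a null set. Its critical values form a null set by Sard's theorem. Hence almost every point of the interval $\Jac(X,[0,T])$ lies in $\calO$. These intervals contain $1$, and by continuity countably many of them cover $(\Jac_-,\Jac_+)$.
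\end{proof}

\section{Lower Bound for Particle Methods}

The lower bound does not refer to a particular scheme. It applies to the following class.

\begin{Definition}\label{def:stable}
Let $y_h$ be smoothed particle functions with measurable amplitudes, given for a sequence $h\to0$. The kernel $\zeta$ may depend on $h$. We call $y_h$
\begin{itemize}
\item an approximation of order $q>0$, if $\|y_h-\bar y\|_{L^2(V)}\le Ch^q$;
\item Lagrangian, if $\partial_t\Phi_j=v_h(\Phi_j,t)$ for velocities $v_h\in L^1(0,T;W^{1,\infty}(\R))$ which satisfy $\|v_h-\bar y\|_{L^2(V)}\le Ch^{q_0}$ for some $q_0>0$;
\item stable, if $\|\zeta\|_{L^1}+\int_0^T\sum_j|\alpha_j(t)|\,dt\le h^{-o(1)}$.
\end{itemize}
\end{Definition}

For an approximation of positive order with a Lipschitz kernel, both $v_h=\bar y$ and $v_h=y_h$ are Lagrangian. Stability holds, for instance, for nonnegative kernels and the usual quadrature amplitudes $\alpha_j=h\Jac(jh,t)\bar y(\Phi_j,t)$.

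We now define $\gamma$. As $a<b$, the set $\R\setminus E$ consists of finitely many gaps $(a_i,b_i)$. They are $(-a,a)$ and the intervals $\pm(kb,(k+1)a)$ with $1\le k<a/(b-a)$. There are unique points $c_i\in(a_i,b_i)$ such that
\[
 \Theta(z)=\prod_i\frac{z-c_i}{\sqrt{(z-a_i)(z-b_i)}},\qquad\Theta(\infty)=1,
\]
has integral zero along each gap. Indeed, this is a square linear system for the monic numerator, and every solution of it, or of the homogeneous system, has a zero in each gap. The \emph{Martin function} is given by $M(z)=\Im\int_a^z\Theta$ for $\Im z\ge0$ and $M(\bar z)=M(z)$.

The following properties are classical, see \cite{AL,EY}. The function $M$ is even, uniformly continuous and subharmonic on $\mathbb C$. It vanishes on $E$, it is positive and harmonic off $E$, and $M(z)-|\Im z|$ is bounded. Its Riesz representation reads
\begin{equation}\label{eq:riesz}
 M(z)=M(0)+\int_a^\infty\log\Big|1-\frac{z^2}{\tau^2}\Big|\,d\Sigma(\tau),\qquad\Sigma(\tau)=\frac1\pi\int_{E\cap[0,\tau]}\Theta(x)\,dx ,
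\end{equation}
where $\Theta>0$ on $E$. We put
\[
 \gamma=M(0)=\int_0^a|\Theta(x)|\,dx .
\]

The main step is to show that an accurate method has a small symbol on $E$.

\begin{Lemma}\label{lem:alias}
Let $y_h$ be a stable Lagrangian approximation of order $q$ with $n\le K\lambda$. Then for each compact $\calO_0\subset\calO$ and each integer $k\ne0$,
\[
 \max_{\Jac_0\in\calO_0}|F(2\pi k/\Jac_0)|\le h^{q+1-o(1)} .
\]
\end{Lemma}
\begin{proof}
We may assume $q_0\le\min(q,1)$. Fix $0<\kappa\le q_0/10$ and put $\ell=h^{-\kappa}$. Let $\calO_1\subset\calO$ be a compact neighbourhood of $\calO_0$. Take $\Jac_0\in\calO_1$, put $s_0=2\pi k/\Jac_0$, and choose $(x_0,t_0)$ by lemma~\ref{lem:values}. All constants below are uniform in $\Jac_0$. Let $Q$ be the square with centre $(x_0,t_0)$ and side $1/\ell$, and let
\[
 s(x,t)=2\pi k/\Jac(\Psi(x,t),t).
\]
On $Q$ we have $|\bar y|\ge c$ and $|s(x,t)-s_0|\le C/\ell$.

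\emph{Step 1: near most points the particles form a lattice.} Let $\Phi^h$ be the flow of $v_h$ and $D=\Phi^h-\Phi$. Then
\[
 \partial_tD=(v_h-\bar y)(\Phi^h,t)+D\int_0^1\partial_x\bar y\big((1-\theta)\Phi+\theta\Phi^h,t\big)\,d\theta .
\]
Gronwall's lemma and $V\hookrightarrow L^\infty$ give $|D|\le Ch^{q_0}$. Let $I$ be a fixed bounded interval which contains all $X$ with $|\Phi^h(X,t)-x_0|\le2$ for some $t$. Both flows increase in $X$. Hence the variation over $I$ of the first term on the right is at most $C\|(v_h-\bar y)(t)\|_V$, and that of the integral is at most $\|\partial_{xx}\bar y(t)\|_{L^1}$. A second application of Gronwall's lemma gives
\[
 \|\partial_XD(\cdot,t)\|_{L^1(I)}\le Ch^{q_0}.
\]
By the weak type estimate for the Hardy--Littlewood maximal function, the inequality
\begin{equation}\label{eq:good}
 |D(X',t)-D(X,t)|\le h^{q_0/2}|X'-X|\qquad\text{for all }X'\in I
\end{equation}
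holds for all $X\in I$ outside a set of measure $Ch^{q_0/2}$. As $\partial_X\Phi^h=\Jac+\partial_XD$, the image of this set under $\Phi^h(\cdot,t)$ also has measure at most $Ch^{q_0/2}$. Let $Q'$ consist of the points $(x,t)\in Q$ such that $x=\Phi^h(X,t)$ with $X$ satisfying \eqref{eq:good}. Then $|Q'|\ge\ell^{-2}/2$.

Let $(x,t)\in Q'$ and $|\Phi_j(t)-x|\le\ell^2h$. From \eqref{eq:good} we get $|jh-X|\le C\ell^2h$. Moreover, $|X-\Psi(x,t)|\le Ch^{q_0}$. Taylor's formula for $\Phi$ and \eqref{eq:good} therefore yield
\begin{equation}\label{eq:phase}
 \Big|\frac{s(x,t)}h(x-\Phi_j)-2\pi k\Big(\frac Xh-j\Big)\Big|\le C\ell^2\big(h^{q_0/2}+\ell^2h\big)\le C\ell^{-3}.
\end{equation}

\emph{Step 2: the particle measure contains a modulated copy of the state.} Let $\mu(t)=\sum_j\alpha_j(t)\delta(\cdot-\Phi_j(t))$, so that $\hat y_h(\xi)=F(h\xi)\hat\mu(\xi)$. Fix a Schwartz function $G_1$ with $\hat G_1\in C_0^\infty(-1,1)$ and $\hat G_1(0)=1$. Put $G=(\ell h)^{-1}G_1(\cdot/(\ell h))$ and
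\[
 A_0=G*\mu,\qquad A_1(x,t)=\sum_j\alpha_jG(x-\Phi_j)\,e^{is(x,t)(x-\Phi_j)/h}.
\]
By \eqref{eq:symbol} and stability, $|F(h\xi)-1|\le\ell h|\xi|/2$. Thus the multiplier $\hat G(\xi)/F(h\xi)$, extended by zero outside the support of $\hat G$, is bounded and differs from $1$ by at most $C\ell h|\xi|$. It maps $y_h$ to $A_0$, so
\[
 \|A_0-\bar y\|_{L^2(H)}\le C(h^q+\ell h)=o(\ell^{-1}).
\]
With the Cauchy--Schwarz inequality we obtain $\int_{Q'}|A_0|\ge c\ell^{-2}$. By \eqref{eq:phase}, on $Q'$
\[
 |A_1-e^{2\pi ikX/h}A_0|\le\big(C\ell^{-3}|G|+2|G|\mathbf 1_{\{|x|>\ell^2h\}}\big)*|\mu| .
\]
The function in brackets has $L^1$ norm at most $C\ell^{-3}$. By stability, the integral of the right hand side over $\R\times(0,T)$ is $o(\ell^{-2})$. Hence
\begin{equation}\label{eq:A1}
 \int_{Q'}|A_1|\,dx\,dt\ge c\ell^{-2}.
\end{equation}

\emph{Step 3: the symbol is small somewhere near $s_0$.} Choose $C_1$ such that the interval $W=\{\xi\,|\,|h\xi-s_0|\le C_1/\ell\}$ contains the spectrum of $z\mapsto G(z)e^{is(x,t)z/h}$ for all $(x,t)\in Q$. A subscript $W$ denotes the Fourier projection onto $W$. In the convolution which defines $A_1(x,t)$ we may replace $\mu$ by $\mu_W$. So $|A_1|\le|G|*|\mu_W|$ on $Q$, and \eqref{eq:A1} gives $\|\mu_W\|_{L^2(H)}\ge c/\ell$. On the other hand, $|\xi|\ge c/h$ on $W$ and $\bar y$ is regular. Therefore
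\[
 \min_{\xi\in W}|F(h\xi)|\;\|\mu_W\|_{L^2(H)}\le\|(y_h)_W\|_{L^2(H)}\le Ch\|y_h-\bar y\|_{L^2(V)}+\|\bar y_W\|_{L^2(H)}\le Ch^{q+1}.
\]
Thus $|F|\le C\ell h^{q+1}$ at some point within distance $C_1/\ell$ of $s_0$.

\emph{Step 4: interpolation.} Let $s_*=2\pi k/\Jac_*$ with $\Jac_*\in\calO_0$, and fix an integer $L>(q+2)/\kappa$. Step 3 applies to the points $s_0=s_*+3iC_1/\ell$, $1\le i\le L$. It gives $L$ nodes at which $|F|\le C\ell h^{q+1}$. They have mutual distance at least $C_1/\ell$ and lie within $4LC_1/\ell$ of $s_*$. Lagrange interpolation at these nodes and \eqref{eq:symbol} yield
\[
 |F(s_*)|\le C\ell h^{q+1}+C(n/\ell)^L\|\zeta\|_{L^1}\le Ch^{q+1-\kappa}.
\]
Since $\kappa$ can be taken arbitrarily small, the lemma follows.
\end{proof}

\begin{Theorem}\label{thm:lower}
If $\bar y\not\equiv0$ has a stable Lagrangian approximation of order $q>0$ with $\eps\le Kh\log(1/h)$, then
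\[
 q\le\gamma K-1 .
\]
In particular, no such approximation of positive order exists for $K\le1/\gamma$.
\end{Theorem}
\begin{proof}
Let $\omega$ be the harmonic measure of $\mathbb C\setminus E$ at $0$. It is an absolutely continuous probability measure, because $E$ is a finite union of nondegenerate intervals. Let $0<\kappa<1$. By lemma~\ref{lem:values} there are $k_0$ and a compact $\calO_0\subset\calO$ such that
\[
 E_0=\{2\pi k/\Jac_0\,|\,0<|k|\le k_0,\ \Jac_0\in\calO_0\}
\]
satisfies $\omega(E_0)\ge1-\kappa$. By \eqref{eq:symbol}, the function $\log|F|-nM$ is subharmonic and bounded above on $\mathbb C\setminus E$. Its value at $0$ is therefore at most the $\omega$-average of its boundary values \cite[Section 4.3]{Ran}. With lemma~\ref{lem:alias} and stability we get
\[
 -\gamma n\le\omega(E_0)\log\max_{E_0}|F|+(1-\omega(E_0))\log\|\zeta\|_{L^1}\le-(1-\kappa)(q+1)\lambda+o(\lambda).
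\]
Divide by $\lambda$, let $h\to0$, and then let $\kappa\to0$.
\end{proof}

In \cite{MP,Ra} the shape of the kernel does not depend on $h$. For such kernels a logarithmic overlap is never enough.

\begin{Corollary}
If the kernel $\zeta$ of a stable Lagrangian approximation of positive order is independent of $h$, then $\eps/(h\log(1/h))\to\infty$.
\end{Corollary}
\begin{proof}
Otherwise $n\le K\lambda$ along a subsequence. By lemma~\ref{lem:alias}, $|\hat\zeta(ns)|\le h\le e^{-n/K}$ on a fixed interval $[s_1,s_2]$ with $0<s_1<s_2$. As $\hat\zeta$ is entire and $\hat\zeta(0)=1$, this forces $n\to\infty$. The integral of $\xi^{-2}\big|\log|\hat\zeta(\xi)|\big|$ over $[ns_1,ns_2]$ is at least $(s_1^{-1}-s_2^{-1})/K$. But for a nonzero entire function of exponential type which is bounded on $\R$, the corresponding integral over $[1,\infty)$ is finite \cite[Chapter III]{Ko}. This is a contradiction.
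\end{proof}

\section{Discretisation via Extremal Kernels}

We turn to kernels which attain the bound of theorem~\ref{thm:lower}. Their symbols will be bounded essentially by $e^{n(M-\gamma)}$. For this to be useful, $M$ must not exceed $\gamma$ in the outer gaps. This is a consequence of the additive structure of $E$.

\begin{Lemma}\label{lem:max}
We have $M(x)<\gamma$ for all real $x\ne0$.
\end{Lemma}
\begin{proof}
By symmetry, the point $c_i$ in the central gap is $0$. Hence $M$ is strictly decreasing on $[0,a]$. If $b\ge2a$ there are no other gaps. Otherwise let $c_*=(a+b)/2$, so that $c_*/2<a$.

On the half plane $\Re z<c_*/2$, the function $M(c_*-\bar z)-M(z)$ is bounded and continuous, and it is subharmonic off $E$. It vanishes on the boundary line. It also vanishes on the part of $E$ in the half plane, because $z\in-k[a,b]$ with $k\ge1$ implies $c_*-z\in(k+1)[a,b]$. By the maximum principle it is nonpositive. As $M$ is even, $M(x)\le M(x-c_*)$ for $x\ge c_*/2$.

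For $x>0$ we iterate this until $x'=x-kc_*$ lies in $[-c_*/2,c_*/2)$. If $x'\ne0$, then $M(x)\le M(x')<\gamma$. If $x'=0$, then $x\in E$ and $M(x)=0$.
\end{proof}

In the rest of this section $n=K\lambda$, $0<q<\gamma K-1$ and $R=\lceil q\rceil+3$.

\begin{Lemma}\label{lem:kernel}
There are real, even, smooth kernels $\zeta$ with support in $[-1,1]$, depending only on $\Jac_\pm,K,q,h$, such that $\|\zeta\|_{L^1}\le h^{-o(1)}$ and, uniformly in $s\in\R$,
\begin{align}
 |F(s)-1|&\le h^{-o(1)}s^{2R},\label{eq:Fa}\\
 0\le F(s)&\le\big(h^{K(\gamma-M(s))-o(1)}+Ch^{q+1}\big)(1+|s|)^{-6}.\label{eq:Fb}
\end{align}
Moreover, uniformly on each bounded interval,
\begin{equation}\label{eq:Fc}
 (1+|s|/h)F(s)\ge h^{q+o(1)} .
\end{equation}
\end{Lemma}
\begin{proof}
We replace the measure in \eqref{eq:riesz} by point masses, following \cite[Chapter X]{Ko}. Let $n'=(n-1)/2$ and $f(z)=\prod_j(1-z^2/\tau_j^2)$, where the points $\tau_j\ge a$ have the counting function $\lfloor n'\Sigma\rfloor$.

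Fix $z\notin\R$ and put $g(\tau)=\log|1-z^2/\tau^2|$. Since $e^{2g}$ is a convex function of $\tau^{-2}$, the function $g$ first decreases and then possibly increases, with limit $0$. One of the factors $|1\pm z/\tau|$ is at least $1$, and both are at least $|\Im z|/|z|$. Integration by parts gives
\[
 \log|f(z)|-n'(M(z)-\gamma)=\int_a^\infty\big(n'\Sigma-\lfloor n'\Sigma\rfloor\big)g'\,d\tau\le-\inf g\le\log\frac{|z|}{|\Im z|}.
\]
The zeros of $f$ are real, so $|f(z)|$ increases with $|\Im z|$. It follows that $f$ has exponential type at most $n'$. By the uniform continuity of $M$ it also follows that
\begin{equation}\label{eq:f}
 |f(s)|\le|f(s+i/n)|\le(1+n|s|)\,e^{n'(M(s)-\gamma)+o(n)}\qquad(s\in\R).
\end{equation}

Fix a real even $\psi\in C_0^\infty(-\frac12,\frac12)$ with $\hat\psi(0)=1$ and $\hat\psi>0$ on $\R$. For example, take a multiple of $(\psi_0*\psi_0)^2$ with a narrow even bump $\psi_0$. By \eqref{eq:f} and lemma~\ref{lem:max}, $|f\hat\psi|\le h^{-o(1)}$ on $\R$. By Bernstein's inequality the same holds for each derivative of $f\hat\psi$. As $f(0)\hat\psi(0)=1$, the Taylor polynomial $P$ of degree $2R-1$ of $1/(f\hat\psi)$ at $0$ has coefficients of size at most $h^{-o(1)}$. Define
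\[
 F(s)=\big(P(s)f(s)\hat\psi(s)\big)^2+h^{q+1}s^{2R}\hat\psi(s).
\]
By the Paley--Wiener theorem, $F(s)=\hat\zeta(ns)$ for a real, even, smooth $\zeta$ with support in $[-1,1]$. Estimate \eqref{eq:Fb} follows from \eqref{eq:f} and the decay of $\hat\psi$. Together with lemma~\ref{lem:max} it gives $\|\zeta\|_{L^1}\le C\sqrt n\,\|F\|_{L^2}\le h^{-o(1)}$.

Since $F-1$ vanishes to order $2R$ at $0$, \eqref{eq:symbol} implies \eqref{eq:Fa}. Hence $F\ge\frac12$ for $|s|\le s_h$ with some $s_h=h^{o(1)}$. For bounded $|s|\ge s_h$, the second term of $F$ gives $|s|F(s)/h\ge ch^qs_h^{2R+1}$. This proves \eqref{eq:Fc}.
\end{proof}

The second term of $F$ is not needed for accuracy. Its purpose is to keep the Galerkin amplitudes stable.

On the real line $M$ is continuous, vanishes on $E$ and has compact support. As $q+1<\gamma K$, by \eqref{eq:Fb} we can fix $0<\kappa_0\le a/4$ such that
\begin{equation}\label{eq:band}
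 F(s)\le Ch^{q+1}(1+|s|)^{-6}\qquad\text{for }s\in k[a-2\kappa_0,b+2\kappa_0],\quad k\ne0 .
\end{equation}
Let $v$ be a velocity on $\R\times[0,\tau]$, $\tau\le T$, with flow $\Phi^v$, inverse flow $\Psi^v$ and Jacobian $\Jac^v$. We call $v$ \emph{admissible} if its $x$-derivatives of order $0,\dots,R+1$ are continuous and bounded independently of $h$, and
\[
 a-\kappa_0\le2\pi/\Jac^v\le b+\kappa_0 .
\]
Then $2/\Lambda\le\Jac^v\le\Lambda/2$ with $\Lambda=4\max(\Jac_+,1/\Jac_-)$.

Fix $\vartheta\in C_0^\infty(-\frac12,\frac12)$ with $\vartheta=1$ on $[-\frac14,\frac14]$. For a regular function $g$ let $\tilde g=\vartheta(x/\lambda)g$ and
\[
 \Pi g=\sum_j\alpha_j^0\,\delta_\eps(\cdot-x_j),\qquad x_j=\Phi^v(jh,t),\qquad\alpha_j^0=h\Jac^v(jh,t)\,\tilde g(x_j,t).
\]
Apart from the cut-off, this is the interpolation operator of \cite{MP,Ra}. Only indices with $|jh|\le\lambda/2+C$ contribute, and $\sum_j(|\alpha_j^0|+|\partial_t\alpha_j^0|)\le C$.

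\begin{Theorem}\label{thm:interp}
Let $\zeta$ be the kernel of lemma~\ref{lem:kernel}, let $v$ be admissible and let $g$ be regular. Then for $0\le t\le\tau$
\[
 \|g-\Pi g\|_V+\|\partial_t(g-\Pi g)\|_H\le Ch^q .
\]
\end{Theorem}
\begin{proof}
The functions $\tilde g$ are regular uniformly in $h$, and the contribution of $g-\tilde g$ is smaller than every power of $h$. As in the consistency proof of \cite{AG}, we use Poisson's summation formula. After the substitution $X=\Psi^v(x,t)$ it reads
\[
 \Pi g=\sum_{k\in\mathbb Z}\delta_\eps*(\tilde g\,e_k),\qquad e_k=\exp(2\pi ik\Psi^v/h).
\]
By \eqref{eq:Fa}, $\tilde g-\delta_\eps*\tilde g$ and its time derivative have $V$-norm at most $h^{2R-o(1)}$.

Let $k\ne0$, and let $\phi\in C_0^R(\R)$ be bounded in $W^{R,1}(\R)$. If $h\xi\notin k[a-2\kappa_0,b+2\kappa_0]$, the derivative of the phase $2\pi k\Psi^v/h-\xi x$ has modulus at least $\kappa_0|k|/h$. The derivatives of order $2,\dots,R+1$ are at most $C|k|/h$. Integrating by parts $R$ times gives $|\widehat{\phi e_k}(\xi)|\le C(h/|k|)^R$. For the remaining $\xi$ we use \eqref{eq:band}. By \eqref{eq:Fb}, the function $(1+h|\xi|)F(h\xi)$ has $L^2$ norm at most $h^{-1/2-o(1)}$. Plancherel's theorem now yields
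\[
 \|\delta_\eps*(\phi e_k)\|_H+h\|\delta_\eps*(\phi e_k)\|_V\le Ch^{q+1}|k|^{-5}+h^{R-1/2-o(1)}|k|^{-R}\le Ch^{q+1}|k|^{-3}.
\]
We apply this to $\phi=\tilde g$, $\phi=\partial_t\tilde g$ and $\phi=v\,\partial_x\Psi^v\,\tilde g$. Since
\[
 \partial_t(\tilde g\,e_k)=\big(\partial_t\tilde g-2\pi ikh^{-1}v\,\partial_x\Psi^v\,\tilde g\big)e_k ,
\]
summation over $k$ completes the proof.
\end{proof}

If the particles are moved with $y_h$, the error of $y_h$ displaces them on the scale of the grid. A direct estimate of the resulting interpolation error loses powers of $h$, so it cannot be absorbed. The next lemma turns this loss into a gain by redistributing each amplitude among logarithmically many neighbours. By lemma~\ref{lem:max}, the numbers
\[
 \gamma_1=\frac12\Big(\gamma-\max_{|s|\ge1/(e\Lambda)}M(s)\Big),\qquad\gamma_2=\frac{\gamma_1}{2\log(6\Lambda^2)},\qquad K_0=\frac4{\gamma_2}
\]
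are positive. They depend only on $\Jac_\pm$, and $\gamma_2\le\gamma_1/2\le\gamma/4$. In particular $\gamma K_0\ge16$. We have not tried to make $K_0$ small.

\begin{Lemma}\label{lem:displaced}
In the setting of theorem~\ref{thm:interp}, let $K\ge K_0$ and $q+1\ge\gamma K/2$. Let $\Phi_j$, $|jh|\le\lambda$, be $C^1$ curves, and put
\[
 d(t)=\max_j|\Phi_j-x_j|,\qquad d_1(t)=\max_j|\partial_t(\Phi_j-x_j)| .
\]
If $d\le h/(2\Lambda)$ on $[0,\tau]$, then $\Phi_{j+1}-\Phi_j\ge h/\Lambda$, and there is a linear combination $w$ of the $\delta_\eps(\cdot-\Phi_j)$ with $C^1$ coefficients such that
\[
 \|\Pi g-w\|_V\le hd,\qquad\|\partial_t(\Pi g-w)\|_H\le h(d+d_1).
\]
\end{Lemma}
\begin{proof}
The bounds on $\Jac^v$ and $d$ give the separation, and also $|x_j-\Phi_{j+l}|\le l\Lambda h$ for $l\ge1$. Put $L=\lceil\gamma_2n\rceil$. Let $\mathcal L_{jl}$, $0\le l<L$, be the Lagrange polynomials of the nodes $\Phi_j,\dots,\Phi_{j+L-1}$. These nodes exist for all indices which contribute to $\Pi g$. Define
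\[
 w=\sum_j\alpha_j^0\sum_{l=0}^{L-1}\mathcal L_{jl}(x_j)\,\delta_\eps(\cdot-\Phi_{j+l}).
\]
By the remainder formula for polynomial interpolation, the Fourier transform of $\Pi g-w$ is $F(h\xi)\sum_j\alpha_j^0\Omega_j\Delta_j(\xi)$, where
\[
 \Omega_j=\prod_{l=0}^{L-1}(x_j-\Phi_{j+l}),\qquad\Delta_j(\xi)=[x_j,\Phi_j,\dots,\Phi_{j+L-1}]\,e^{-i\xi\,\cdot}.
\]
All nodes move with speed at most $C+d_1$. Hence
\[
 |\Omega_j|\le d\,(L-1)!\,(\Lambda h)^{L-1},\qquad|\partial_t\Omega_j|\le C(d+d_1)\,L!\,(\Lambda h)^{L-2}.
\]

Let $z_0\le\dots\le z_k$, $k\ge2$, be nodes which are $h/\Lambda$-separated after at most two of them are removed. We claim that
\begin{equation}\label{eq:divided}
 \big|[z_0,\dots,z_k]e^{-i\xi\,\cdot}\big|\le\frac{\xi^2}{k!}\min\Big(|\xi|,\frac{6\Lambda}h\Big)^{k-2}.
\end{equation}
The bound $|\xi|^k/k!$ is the Hermite--Genocchi estimate, and it settles the case $k=2$. For $k\ge3$ we have $z_k-z_0\ge(k-2)h/\Lambda\ge kh/(3\Lambda)$. So the other bound follows by induction from the recursion for divided differences.

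Estimate \eqref{eq:divided} applies to $\Delta_j$ with $k=L$. The derivative of $\Delta_j$ with respect to one of its $L+1$ nodes is obtained by repeating that node, so there it applies with $k=L+1$. With $B(s)=\min(\Lambda|s|,6\Lambda^2)^{L-2}$ we obtain
\[
 |\Omega_j\Delta_j|\le Chd\,\xi^2B(h\xi),\qquad|\partial_t(\Omega_j\Delta_j)|\le C(d+d_1)\,\xi^2B(h\xi).
\]
For $|s|\le1/(e\Lambda)$ we have $B(s)\le Ch^{\gamma_2K}$ and $F(s)\le h^{-o(1)}$. For the other $s$ we have $B(s)\le Ch^{-\gamma_1K/2}$, while \eqref{eq:Fb} and $q+1\ge\gamma_1K$ give $F(s)\le Ch^{\gamma_1K}(1+|s|)^{-6}$. In both cases
\[
 F(s)B(s)\le h^{\gamma_2K-o(1)}(1+|s|)^{-6}.
\]
By Plancherel's theorem, the two norms in the lemma are at most $h^{\gamma_2K-5/2-o(1)}$ times $d$ and $d+d_1$, respectively. As $\gamma_2K\ge4$, this factor is at most $h$.
\end{proof}

\section{Discretisation of the Optimal Control Problem}

We use the particles with $|jh|\le\lambda$ and denote by $S_h(t)$ the span of the functions $\delta_\eps(\cdot-\Phi_j(t))$. The discrete state $y_h(t)\in S_h(t)$ is defined by
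\begin{equation}\label{eq:scheme}
\begin{aligned}
 \<\partial_ty_h+y_h\partial_xy_h,\phi\>+\nu\<\partial_xy_h,\partial_x\phi\>&=\<\chi_cu,\phi\>&&\text{for }\phi\in S_h(t),\\
 \<y_h(0),\phi\>&=\<y_0,\phi\>&&\text{for }\phi\in S_h(0),\\
 \partial_t\Phi_j=v_h(\Phi_j,t),\qquad\Phi_j(0)&=jh .
\end{aligned}
\end{equation}
We consider two choices of the particle velocity,
\[
 \text{(A)}\quad v_h=y_h,\qquad\qquad\text{(B)}\quad v_h=P_hy_h,
\]
where $P_h$ is the Fourier projection onto $|\xi|\le h^{-\beta}$ for some $\beta>0$. The discrete problem is
\[
 (\mathcal P_h)\qquad\text{minimise}\quad\hat J_h(u)=J(y_h,u)\quad\text{subject to \eqref{eq:scheme} and }u\in U_{ad}.
\]

\begin{remark}
Variant (A) is the scheme implemented in \cite[Section 4]{MP}, except for the kernel and the initial positions. There the particles are placed only near the support of $y_0$. We use a slowly growing interval in order to capture the diffusive tails of the state with a compactly supported kernel. Theorem~\ref{thm:lower} holds for either placement.
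\end{remark}

\begin{Theorem}\label{thm:upper}
Let $\eps=Kh\log(1/h)$ and $0<q<\gamma K-1$. In variant {\rm(A)} assume in addition that $K\ge K_0$. Then there are smooth kernels $\zeta$ and numbers $\beta,r_0>0$ with the following property. For small $h$ and all $u$ in
\[
 \calU=\{u\in U_{ad}\,|\,\|u-\bar u\|_{H^1(0,T)}\le r_0\},
\]
system \eqref{eq:scheme} has a unique solution on $[0,T]$. With $y=y(u)$, and uniformly in $u\in\calU$,
\begin{align}
 \|y_h-y\|_{L^\infty(H)}+\|y_h-y\|_{L^2(V)}+\|v_h-y\|_{L^2(V)}&\le Ch^q,\label{eq:error}\\
 \|\zeta\|_{L^1}+\int_0^T\sum_j|\alpha_j|\,dt&\le h^{-o(1)},\label{eq:mass}\\
 |\hat J_h(u)-\hat J(u)|&\le Ch^{2q}.\label{eq:cost}
\end{align}
\end{Theorem}
\begin{proof}
In variant (A) we may increase $q$, so we assume $q+1\ge\gamma K/2$. Then $q\ge7$. Take the kernel of lemma~\ref{lem:kernel} and $\beta=q/(2R+5)$. By lemma~\ref{lem:regular} we can choose $r_0$ such that
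\begin{equation}\label{eq:ball}
 a-\kappa_0/2\le2\pi/\Jac^{y(u)}\le b+\kappa_0/2\qquad\text{for all }u\in\calU .
\end{equation}

Translates of $\delta_\eps$ with distinct centres are linearly independent, as one sees from their Fourier transforms near $0$. Hence, as long as the positions are distinct, \eqref{eq:scheme} is a system of ordinary differential equations for $(\alpha_j,\Phi_j)$. Its right hand side is smooth in the unknowns and affine in $u$. It has a unique maximal $C^1$ solution. Put $e=y_h-y$ and
\[
 \calE(\tau)=\sup_{t\le\tau}\|e(t)\|_H+\|e\|_{L^2(0,\tau;V)} .
\]
Theorem~\ref{thm:interp} at $t=0$ gives $\calE(0)\le Ch^q$. Let $\tau$ be a time in the interval of existence with $\calE(\tau)\le h^{q/2}$.

\emph{Step 1: approximation from $S_h(t)$.} We claim that on $[0,\tau]$ the particles are $h/\Lambda$-separated, and that each regular $g$ has an approximation $w_g(t)\in S_h(t)$ with
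\begin{equation}\label{eq:approx}
 \sup_{t\le\tau}\|g-w_g\|_V+\|\partial_t(g-w_g)\|_{L^2(0,\tau;H)}\le C\big(h^q+h\,\calE(\tau)\big).
\end{equation}
In variant (A) take $v=y$, which is admissible by \eqref{eq:ball}. In the notation of lemma~\ref{lem:displaced} we have $d(0)=0$ and $d_1\le Cd+C\|e\|_V$. By Gronwall's lemma,
\[
 \|d\|_{L^\infty(0,\tau)}+\|d_1\|_{L^2(0,\tau)}\le C\calE(\tau)\le h/(2\Lambda).
\]
The claim follows from theorem~\ref{thm:interp} and lemma~\ref{lem:displaced}.

In variant (B) we write $v_h-y=P_he+(P_hy-y)$. In $W^{R+1,\infty}(\R)$, the first term is at most $Ch^{q/2-\beta(R+2)}$ and the second is smaller than every power of $h$. Both tend to zero uniformly. By \eqref{eq:ball}, the velocity $v=v_h$ is therefore admissible. For this velocity $x_j=\Phi_j$, and we take $w_g=\Pi g$.

\emph{Step 2: energy estimate.} Subtracting \eqref{eq:state} from \eqref{eq:scheme} gives
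\begin{equation}\label{eq:galerkin}
 \<\partial_te,\phi\>+\nu\<\partial_xe,\partial_x\phi\>=\tfrac12\<y_h^2-y^2,\partial_x\phi\>\qquad\text{for }\phi\in S_h(t).
\end{equation}
Let $w=w_y$, $\rho=y-w$ and $\theta=y_h-w$, so that $e=\theta-\rho$. We take $\phi=\theta$ and use $\<\theta^2,\partial_x\theta\>=0$. This yields
\[
 \frac12\frac d{dt}\|\theta\|_H^2+\nu\|\partial_x\theta\|_H^2=\<\partial_t\rho,\theta\>+\big\<\nu\partial_x\rho+w\theta-\tfrac12(w+y)\rho,\partial_x\theta\big\> .
\]
By \eqref{eq:approx}, $w$ is uniformly bounded. Also $\|\theta(0)\|_H\le\|\rho(0)\|_H$, since $\theta(0)$ is the projection of $\rho(0)$ onto $S_h(0)$. Young's inequality, Gronwall's lemma and \eqref{eq:approx} give $\calE(\tau)\le C(h^q+h\calE(\tau))$. Hence $\calE(\tau)\le Ch^q$, with $C$ independent of $\tau$.

By continuity, $\calE$ never reaches $h^{q/2}$. So the positions stay bounded and separated, and $y_h$ stays bounded in $H$. Thus $(\alpha_j,\Phi_j)$ remains in a compact subset of the domain of the differential equation, and the solution exists up to time $T$. Since $P_h$ is a contraction on $V$, we obtain \eqref{eq:error}.

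\emph{Step 3: amplitudes.} There are at most $3\lambda/h$ particles. By the Cauchy--Schwarz inequality and \eqref{eq:ingham},
\[
 \sum_j|\alpha_j|\le C\sqrt\lambda\,\Big\|\frac{\hat y(\xi)+\hat e(\xi)}{F(h\xi)}\Big\|_{L^2(|h\xi|\le2\pi\Lambda)} .
\]
By \eqref{eq:Fc}, the part containing $\hat e$ is at most $h^{-q-o(1)}\|e(t)\|_V$. For the part containing $\hat y$ we use $F(h\xi)\ge\frac12$ on $|\xi|\le h^{-1/2}$, which follows from \eqref{eq:Fa}. For larger $|\xi|$ we use \eqref{eq:Fc} and the rapid decay of $\hat y$. So this part is at most $C\sqrt\lambda$. Integration in time gives \eqref{eq:mass}.

\emph{Step 4: cost.} We use the usual duality argument. Let $p$ solve \eqref{eq:adjoint} and put $\eta=p-w_p$. From \eqref{eq:galerkin} with $\phi=w_p$, and from \eqref{eq:adjoint} tested with $e$, we get
\[
 \frac d{dt}\<e,w_p\>=\nu\<\partial_xe,\partial_x\eta\>-\<e,\partial_t\eta+y\partial_x\eta\>+\tfrac12\<e^2,\partial_xw_p\> .
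\]
The last term is at most $C\|e\|_V^2$ in modulus, and $\<e(0),w_p(0)\>=0$. By \eqref{eq:error} and \eqref{eq:approx}, both $\<e(T),w_p(T)\>$ and $\<e(T),\eta(T)\>$ are $O(h^{2q})$. Since
\[
 \hat J_h(u)-\hat J(u)=-\<e(T),p(T)\>+\tfrac12\|e(T)\|_H^2,
\]
this proves \eqref{eq:cost}.
\end{proof}

For $u=\bar u$, theorem~\ref{thm:upper} provides stable Lagrangian approximations of $\bar y$. Together with theorem~\ref{thm:lower} we obtain the sharp overlap condition.

\begin{Corollary}
Let $K>1/\gamma$. The supremum of the orders of all stable Lagrangian approximations of $\bar y$ with $\eps\le Kh\log(1/h)$ equals $\gamma K-1$.
\end{Corollary}

The same order is decisive when the control is computed from $(\mathcal P_h)$.

\begin{Theorem}\label{thm:control}
Under the assumptions of theorem~\ref{thm:upper}, and with its kernels, suppose that
\[
 \hat J(u)\ge\hat J(\bar u)+c\|u-\bar u\|_{H^1(0,T)}^2\qquad\text{for all $u\in U_{ad}$ in an $H^1$ neighbourhood of }\bar u .
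\]
Then for small $h$ problem $(\mathcal P_h)$ has local solutions $u_h$ with
\[
 \|u_h-\bar u\|_{H^1(0,T)}+\|y_h(u_h)-\bar y\|_{L^2(V)}\le Ch^q .
\]
The states $y_h(u_h)$ are stable and Lagrangian. Their error in $L^2(V)$ is at least $h^{\gamma K-1+o(1)}$.
\end{Theorem}
\begin{proof}
Reduce $r_0$ so that the growth condition holds on $\calU$. The set $\calU$ is weakly compact in $H^1(0,T)$, which is compactly embedded in $C[0,T]$. For fixed $h$, the function $y_h(T)$ depends continuously on $u\in C[0,T]$. Hence $\hat J_h$ has a minimiser $u_h$ on $\calU$. By \eqref{eq:cost},
\[
 c\|u_h-\bar u\|_{H^1(0,T)}^2\le\hat J(u_h)-\hat J(\bar u)\le\hat J_h(u_h)-\hat J_h(\bar u)+Ch^{2q}\le Ch^{2q}.
\]
For small $h$ the constraint $\|u-\bar u\|_{H^1(0,T)}\le r_0$ is thus inactive, so $u_h$ is a local solution. Lemma~\ref{lem:regular} and \eqref{eq:error} bound both $y_h(u_h)-\bar y$ and $v_h-\bar y$ by $Ch^q$ in $L^2(V)$. Stability is \eqref{eq:mass}. The last claim is theorem~\ref{thm:lower}, applied to arbitrary sequences $h\to0$.
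\end{proof}

\section{Explicit Rates}

We conclude the analysis with the size of $\gamma$. Let
\[
 c_*=\frac{a+b}2,\qquad\eta=\frac{b-a}{b+a}=\frac{\Jac_+-\Jac_-}{\Jac_++\Jac_-}.
\]

\begin{Lemma}
If $\Jac_+\ge2\Jac_-$, then $\gamma=2\pi/\Jac_+$. Otherwise $\gamma>2\pi/\Jac_+$. In all cases
\[
 \frac{c_*}\pi\log\frac{1-\eta}\eta\le\gamma\le\frac{2c_*}\pi\log\frac2\eta .
\]
\end{Lemma}
\begin{proof}
The Martin function for the set $\{x\in\R\,|\,|x|\ge a\}$ is $M_0(z)=|\Im\sqrt{z^2-a^2}|$, and $M_0(0)=a$. This set equals $E$ if $b\ge2a$. Otherwise $M_0-M$ is bounded, subharmonic off $E$, zero on $E$ and not identically zero. So it is negative at $0$.

Next, let
\[
 U(z)=\frac{c_*}\pi\log\Big|\frac{\sin(\pi z/c_*)}{\pi z/c_*}\Big| .
\]
This function is subharmonic, $U(0)=0$ and $U(z)\le|\Im z|$. The points of $E$ have the form $kc_*(1+\theta)$ with $|\theta|\le\eta$, so $U\le\frac{c_*}\pi\log\frac\eta{1-\eta}$ on $E$. The maximum principle for $U-M$ gives the lower bound.

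Finally, let $\Gamma(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$, and let
\[
 M_1(z)=\frac{2c_*}\pi\,\Gamma\Big(\frac{\cos(\pi z/(2c_*))}{\sin(\pi\eta/2)}\Big).
\]
Then $M_1-|\Im z|$ is bounded. The function $M_1$ is harmonic outside the intervals $[(k-\eta)c_*,(k+\eta)c_*]$ with odd $k$, and these lie in $E$. Hence $M\le M_1$. With $\sin(\pi\eta/2)\ge\eta$ we obtain the upper bound.
\end{proof}

A kernel centred at a point with Jacobian $\Jac$ covers about $2n/\Jac$ particles. For $\Jac_+\ge2\Jac_-$, the threshold for order $q$ therefore corresponds to
\[
 \frac{q+1}\pi\log\frac1h
\]
neighbours at the point of largest stretching, whatever the other features of the flow are. In this regime $M=M_0$, which is the exponential profile of the Fourier transform of the Kaiser--Bessel kernel, cf.\ \cite{Ba}. For $\Jac_+<2\Jac_-$ the extremal kernels use the outer gaps of $E$ and need a strictly smaller overlap than this profile. As the flow approaches a rigid one, $\gamma$ is comparable to $\log(1/\eta)$. So an arbitrarily small fixed distortion already rules out the bounded overlap which suffices on a uniform grid.

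\section{Conclusion}

For the controlled viscous Burgers equation with smooth, rapidly decaying data and a nonzero state, we have found the overlap which a stable Lagrangian particle method with one compactly supported, time independent kernel needs. The threshold for order $q$ in $L^2(V)$ is $\eps/h=\gamma^{-1}(q+1)\log(1/h)$. Every larger constant in front of the logarithm is sufficient for the Galerkin scheme with filtered particle velocity, and for the unfiltered scheme if this constant is at least $K_0$. Under quadratic growth the convergence orders carry over to the optimal control problem.

Some questions are not settled here. These are the endpoint $q=\gamma K-1$, the unfiltered scheme for $1/\gamma<K<K_0$, and the lower bound for amplitudes which are not stable. The lower bound carries over to the stronger norm of \cite{MP}, which includes $\partial_ty$ in $L^2(V^*)$, but our upper bound does not cover this time derivative. The rate is shown to be sharp for the state; for the control it is an upper bound only.

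\end{document}
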